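\documentclass{article}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Matrix Square with Optimal Shuffle Size\\ in One Round of MapReduce}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate $A^TA$ to relative spectral error $\epsilon$ in one MapReduce round, where $A$ is an arbitrary $m\times n$ matrix with at most $L$ nonzeros per row and stable rank at most $\rho\le n$. The mappers sample entries of $A$ nonadaptively, one row at a time, and the reducer runs in polynomial time. The shuffle size is $O(\rho(L+\log^{12}(n/\epsilon))/\epsilon^2)$.

For $L\ge\log^{12}(n/\epsilon)$ this is $O(\rho L/\epsilon^2)$. It improves the $O(n^2L/\epsilon^2)$ guarantee of DIMSUM, and it removes the logarithm from the $O(\rho L\log\rho/\epsilon^2)$ cost of row sampling. It matches the size of Batson--Spielman--Srivastava sparsifiers, although no machine sees the whole matrix. We prove that this size is optimal up to a constant among schemes that sample entries by magnitude. When $L/\epsilon^2\le n^{1-\Omega(1)}$ it is optimal in bits among all algorithms, with any number of rounds.
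\end{abstract}

\section{Introduction}

The singular values and right singular vectors of a tall matrix $A$ can be read off the $n\times n$ matrix $A^TA$. When the rows of $A$ are spread over many machines, the main cost of forming this product is communication. Bosagh Zadeh and Carlsson \cite{dimsum} gave a MapReduce scheme, DIMSUM, whose communication does not depend on the number $m$ of rows. Their main theorem produces a matrix $B$ with
\begin{equation}\label{goal}
\|B-A^TA\|\le\epsilon\|A^TA\|
\end{equation}
with probability $1/2$. The expected number of emissions is $O(n^2L/(\epsilon a_{\min})^2)$, where $a_{\min}$ is the smallest nonzero magnitude in $A$ once the largest is scaled to 1.

The best general bound we know for this task comes from sampling whole rows. It is $O(\rho L\log\rho/\epsilon^2)$ entries for stable rank $\rho$ \cite{rv,tropp}. A coupon collector argument shows that row sampling needs the logarithm. Sparsification theorems show that $O(\rho/\epsilon^2)$ well chosen rows are enough \cite{bss,cnw}, but those rows are chosen with knowledge of $A^TA$, the matrix we are trying to compute.

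We show that independent mappers can reach the smaller size. They send $O(\rho/\epsilon^2)$ complete rows, together with a small fraction of the entries of logarithmically many times more rows. From the fragments the reducer finds where the complete rows are unrepresentative, and corrects them.

The scheme is given in Algorithms \ref{alg:map} and \ref{alg:reduce}. Theorem \ref{main} proves \eqref{goal}, Theorem \ref{shuffle} bounds the shuffle size, and Theorem \ref{lower} gives the matching lower bounds. We assume nothing about signs, magnitudes or incoherence.

\section{Formal Preliminaries}

The rows of $A\neq0$ are $r_1,\dots,r_m$, each with at most $L$ nonzeros. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry and $\|\cdot\|_{2,\infty}$ for the largest row length. A number $\rho$ with
$$\|A\|_F^2/\|A\|^2\le\rho\le n$$
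is given. The choice $\rho=n$ is always valid. A mapper call sees one row and uses private coins. It also knows $\|A\|_F$, which is less information than the column norms supplied to DIMSUM.

Let $x$ be the random unit vector that equals $r_i/\|r_i\|$ with probability $\|r_i\|^2/\|A\|_F^2$. Our task is to estimate
$$\Sigma=\E xx^T=A^TA/\|A\|_F^2,\qquad 1/\rho\le\|\Sigma\|\le1.$$

\subsection{Naive Computation}

The simplest scheme whose cost is free of $m$ sends independent copies of $x$ and averages $xx^T$. Suppose $A$ consists of $\rho$ orthonormal rows, each repeated equally many times. A sample of size $o(\rho\log\rho)$ then typically misses some of them, and the estimate has relative error at least 1. Reweighting the sample does not help. To do better, we must learn about rows that are never sent in full.

\subsection{Complexity Measures}

We use the measures of \cite{dimsum}. The \emph{shuffle size} is the number of values emitted by all mappers, where a value is one matrix entry with its index. A vector with $s$ nonzeros therefore costs $s$. The \emph{reduce-key complexity} is the largest number of values sent to one key. For constant success probability, the expected shuffle sizes compare as follows.
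\begin{center}
\begin{tabular}{ll}
DIMSUM \cite{dimsum} & $O(n^2L/(\epsilon a_{\min})^2)$\\
Row sampling \cite{rv,tropp} & $O(\rho L\log(2\rho)/\epsilon^2)$\\
This paper & $O(\rho(L+\log^{12}(n/\epsilon))/\epsilon^2)$\\
Lower bound (Theorem \ref{lower}) & $\Omega(\rho L/\epsilon^2)$
\end{tabular}
\end{center}
The result has two limitations. The additive term makes row sampling the better choice for very short rows, for instance when $L$ is constant. Also, our scheme uses a single reducer, so its reduce-key complexity equals its shuffle size. We claim no improvement in that measure.

\subsection{Related Work}

\cite{fkv} introduced sampling by squared row length. Its spectral analysis is due to \cite{rudelson,rv}, and the form quoted above follows from \cite[Chapter 7]{tropp}. The logarithm disappears under moment assumptions on $x$ \cite{sv}, which a general matrix does not satisfy.

\cite{bss} constructed linear-size spectral sparsifiers, and \cite{cnw} extended them to $O(\rho/\epsilon^2)$ rows for the guarantee \eqref{goal}. Random projections also reach this number of rows \cite{cnw}, but every machine must then contribute a sketch. Likewise, the bounds of the distributed covariance sketch in \cite{huang} grow with the number of machines, and hence with $m$ when machines have bounded capacity.

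Entrywise sparsification goes back to \cite{am}, and our thinning step is of that kind. The bounds of \cite{bkks} for sparsifying $A$ itself depend on $m$. Covariance estimation from incomplete vectors is studied in \cite{lounici,abdalla}. The latter has no logarithmic loss, but assumes $L_4$--$L_2$ moment equivalence.

Several ideas below are borrowed. Combining a small expensive sample with a large cheap one is two-phase sampling \cite{neyman}. Ghost samples are a classical proof device \cite{vc}, which we use inside the estimator. Our semidefinite program is a variant of the sparse PCA relaxation of \cite{spca}. Lemmas \ref{signs} and \ref{dominate} treat a random matrix as a multiplication operator on functions of low degree, which is the Fock space method of \cite{heidary,fock}. Lemma \ref{signs} refines Rudelson's inequality \cite{rudelson}, and Lemma \ref{dominate} is a one-sided relative of the random submatrix bounds in \cite{submatrix}. Our main contribution is the estimator that makes these tools apply to an arbitrary, mostly unobserved matrix.

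\section{Algorithm}

Fix $\epsilon,\delta\in(0,1/2]$ and a large absolute constant $C_0$. Put
$$N=\lceil C_0(\rho/\epsilon^2+\log(1/\delta))\rceil,$$
let $k$ be the least power of two with $k\ge C_0\log(nN/\delta)$, and put
$$M=Nk,\qquad \bar L=\max(L,C_0k^{12}),\qquad\theta=10^4.$$
To \emph{thin} a vector $x$ at rate $\beta$, keep each nonzero $x_c$ independently with probability
$$q_c=\min\{1,\ \beta\max(1,\bar Lx_c^2)\},$$
and divide it by $q_c$ if it is kept. All thinnings are independent.

\begin{algorithm}[H]
\caption{GhostMapper$(r_i)$}\label{alg:map}
\begin{algorithmic}
\STATE Draw $\nu$ from the Poisson distribution with mean $2M\|r_i\|^2/\|A\|_F^2$.
\STATE Emit $\nu$ independent records. With $x=r_i/\|r_i\|$, each contains:
\STATE \quad two thinnings of $x$ at rate $1/k$ (the data pair);
\STATE \quad two thinnings at rate $1/k$ (probe $*$);
\STATE \quad two thinnings at rate $1/k^3$ for each $0\le t<k^2$ (probe $t$);
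\STATE \quad with probability $1/k$, also $x$ itself (the record is then \emph{complete}).
\end{algorithmic}
\end{algorithm}

The reducer first arranges its input. It takes $N$ complete records and $M-N$ other records, chosen and ordered uniformly at random, and fails if there are too few. Let $\mathbb F=\mathbb F_2^{\log_2k}$. The records are indexed by $[N]\times\mathbb F$, so that each \emph{group} $\{g\}\times\mathbb F$ has one complete record, at an independent uniform position $\omega_g$. Let $S=\{(g,\omega_g):g\in[N]\}$.

Let $X$ be the $M\times n$ matrix of the unit vectors behind these records, and let $G=XX^T$. The reducer knows the rows of $X$ exactly only on $S$. Each probe gives two thinned copies $X',X''$ of $X$, and hence an estimate of $G$, the symmetric part of $X'X''^T$. Call these estimates $\tilde G^{(*)}$ and $\tilde G^{(t)}$. Let $Y,Y'$ be the two copies from the data pair, with their rows in $S$ replaced by the exact ones. A subscript $\Omega$ selects rows of $X$, or a principal submatrix of an $M\times M$ matrix.

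Fix a family of maps $\pi:[N]\to\mathbb F$ whose values are uniform and pairwise independent, and write $\E_\pi$ for the average over it. Affine maps of a binary field, followed by a projection onto $\mathbb F$, give such a family of size $O(M^2)$.

\begin{algorithm}[H]
\caption{GhostReducer}\label{alg:reduce}
\begin{algorithmic}
\FOR{$\tau=1,1/2,1/4,\dots$ while $\tau\ge1/\rho$}
\STATE $D\gets8N\tau$
\STATE Choose $K$ minimizing $\|K-\tilde G^{(*)}\|_{\max}$ subject to $0\preceq K\preceq kDI$ and all $K_{jj}\le1$.
\FOR{all $\pi$}
\STATE $S_\pi\gets\{(g,\omega_g+\pi(g)):g\in[N]\}$, \ $\Omega\gets S\cup S_\pi$, \ $s\gets1_S-1_{S_\pi}$
\STATE $J\gets$ Flatten$(\Omega)$
\STATE Solve $\sum_{i\in\Omega}\zeta_iJ_{ij}^2=s_j$ $(j\in\Omega)$ for $\zeta$.
\STATE $R_\pi\gets J^T\diag(\zeta)J$, padded with zeros to size $M\times M$
\ENDFOR
\STATE $Q\gets I+k\E_\pi R_\pi$, \ $\hat\Sigma_\tau\gets$ the symmetric part of $Y^TQY'/M$
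\IF{$\|\hat\Sigma_\tau\|>\tau/4$}
\STATE Output $B=\|A\|_F^2\hat\Sigma_\tau$ and stop.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Flatten$(\Omega)$}\label{alg:flat}
\begin{algorithmic}
\STATE $J_0\gets D(K_\Omega+DI)^{-1}$
\FOR{$t=0,\dots,k^2-1$}
\STATE $F_t\gets J_t\tilde G^{(t)}_\Omega J_t^T$
\STATE Choose $H_t$ maximizing $\tr(F_tH)-\theta\sum_j\big(H_{jj}+(\sum_i|H_{ij}|)^2\big)$ over $H\succeq0$.
\STATE $J_{t+1}\gets(I-H_t)J_t$
\ENDFOR
\STATE Return $J=k^{-2}\sum_{t<k^2}J_t$.
\end{algorithmic}
\end{algorithm}

Ties are broken by a fixed rule, so Flatten does not know which part of $\Omega$ is $S$. The definition of $\zeta$ gives $R_\pi$ the diagonal $s$, and therefore
\begin{equation}\label{diagonal}
Q_{jj}=k\quad(j\in S),\qquad Q_{jj}=0\quad(j\notin S).
\end{equation}
If every $J$ were the identity, the output would be ordinary row sampling on $S$. Its deviation from $X^TX/M$ is an average of differences between $S$ and the \emph{ghost samples} $S_\pi$. Such a difference is large only when a few rows line up in one direction, and $J$ damps these directions. This adds off-diagonal entries to $Q$. After averaging over $\pi$, they are small enough to be applied to thinned rows.

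\section{Correctness}

Throughout, $C$ denotes absolute constants that do not depend on $C_0$. An event is \emph{likely} if it fails with probability at most $C(nM)^Ce^{-k}$. An intersection of $(nM)^C$ likely events is likely, and for large $C_0$ the failure probability is below $\delta/2$.

We need the following inequality of Brailovskaya and van Handel, which builds on \cite{bbvh}.

\begin{theorem}[{\cite[Section 2.3]{bvh}}]\label{bvh}
Let $W$ be a sum of independent centered $d_1\times d_2$ random matrices, each of norm at most $b$. Let $\sigma^2=\max(\|\E WW^T\|,\|\E W^TW\|)$ and $v^2=\sup_{\|F\|_F=1}\E(\tr F^TW)^2$. For $t\ge1+\log(d_1+d_2)$,
$$\Pr\big[\|W\|>C(\sigma+t^2(v+b))\big]\le C(d_1+d_2)e^{-t}.$$
\end{theorem}

The threshold in \cite{bvh} is at most $2\sigma+C(\sqrt{v\sigma}\,t^{3/4}+v\sqrt t+b^{1/3}\sigma^{2/3}t^{2/3}+bt)$, and the form above follows by Young's inequality. Our main theorem is this.

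\begin{theorem}\label{main}
For every $A$ of stable rank at most $\rho$, the output $B$ of Algorithms \ref{alg:map} and \ref{alg:reduce} satisfies
$$\frac{\|B-A^TA\|}{\|A^TA\|}\le\epsilon$$
with probability at least $1-\delta$.
\end{theorem}

We prepare for the proof with four lemmas. The first controls the noise from thinning.

\begin{lemma}\label{noise}
Fix $X$, and let $X+Z$ and $X+Z'$ be independent thinnings at a rate $\beta\ge k^2/\sqrt{\bar L}$.

(i) For a fixed matrix $P$ with $M$ rows and at most $M+n$ columns, it is likely that
$$\|P^TZ\|\le C\beta^{-1/2}\big(\|P\|+\min\{\|P\|_F,\ \|X\|\,\|P\|_{2,\infty}\}\big).$$
In particular, $\|Z^Ta\|\le C\beta^{-1/2}\|a\|$ is likely for a fixed vector $a$.

(ii) For fixed $a,a'$ with $\|a\|,\|a'\|\le1$ and $\|X^Ta\|,\|X^Ta'\|\le6$, it is likely that
$$\big|a^T\big((X+Z)(X+Z')^T-G\big)a'\big|\le C\sqrt{k/(\beta^3\bar L)}.$$
\end{lemma}

\begin{proof}
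The entries $Z_{jc}$ are independent and centered, with $\E Z_{jc}^2\le X_{jc}^2/\beta$. If $q_c<1$ then $q_c\ge\beta\sqrt{\bar L}\,|x_c|$. Hence $|Z_{jc}|\le\eta:=1/(\beta\sqrt{\bar L})\le k^{-2}$.

(i) Write $W=P^TZ=\sum_{j,c}Z_{jc}p_je_c^T$, where the $p_j$ are the rows of $P$. Then $\E WW^T\preceq P^TP/\beta$. The matrix $\E W^TW$ is diagonal, with entries at most
$$\beta^{-1}\sum_jX_{jc}^2\|p_j\|^2\le\beta^{-1}\min\{\|P\|_F^2,\ \|X\|^2\|P\|_{2,\infty}^2\}.$$
Each summand has norm at most $\eta\|P\|$. Also $\E(\tr F^TW)^2\le\eta^2\|PF\|_F^2$, so $v\le\eta\|P\|$. Apply Theorem \ref{bvh} with $t=k$.

(ii) The expression equals $\langle Z^Ta,X^Ta'\rangle+\langle(X+Z)^Ta,Z'^Ta'\rangle$. For fixed $y$, Hoeffding's inequality makes $|\langle Z^Ta,y\rangle|\le\eta\sqrt{2k}\,\|y\|$ likely. Apply this to the first term, and to the second conditionally on $Z$, using $\|(X+Z)^Ta\|\le C\beta^{-1/2}$ from (i).
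\end{proof}

For a matrix $U$ with rows $u_j\in\mathbb R^n$, let $\Lambda(U)$ be the largest norm of a submatrix with at most $k$ rows. The trivial bound $\Lambda(U)\le\sqrt k\,\|U\|_{2,\infty}$ turns the next lemma into Rudelson's inequality. We will arrange instead that $\Lambda(U)$ is constant.

\begin{lemma}\label{signs}
For independent uniform signs $\xi_j$, the matrix $W=\sum_j\xi_ju_ju_j^T$ satisfies $\E\|W\|^{2k}\le n\,(2\|U\|\Lambda(U))^{2k}$.
\end{lemma}

\begin{proof}
Let $f=\sum_\Gamma f_\Gamma\prod_{j\in\Gamma}\xi_j$ be an $\mathbb R^n$-valued polynomial of degree less than $k$, so that $\E\|f\|^2=\sum_\Gamma\|f_\Gamma\|^2$. The coefficients of $Wf$ are $\alpha_\Gamma+\alpha'_\Gamma$, where
$$\alpha_\Gamma=\sum_{j\in\Gamma}u_j\langle u_j,f_{\Gamma\setminus j}\rangle,\qquad
\alpha'_\Gamma=\sum_{j\notin\Gamma}u_j\langle u_j,f_{\Gamma\cup j}\rangle.$$
Only sets of size at most $k$ contribute. Hence
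\begin{align*}
\sum_\Gamma\|\alpha_\Gamma\|^2&\le\Lambda(U)^2\sum_\Gamma\sum_{j\notin\Gamma}\langle u_j,f_\Gamma\rangle^2\le\Lambda(U)^2\|U\|^2\E\|f\|^2,\\
\sum_\Gamma\|\alpha'_\Gamma\|^2&\le\|U\|^2\sum_\Gamma\sum_{j\in\Gamma}\langle u_j,f_\Gamma\rangle^2\le\|U\|^2\Lambda(U)^2\E\|f\|^2.
\end{align*}
So $\E\|Wf\|^2\le(2\|U\|\Lambda(U))^2\E\|f\|^2$. Apply this to $f=e_c,We_c,\dots,W^{k-1}e_c$ and sum over $c$ to bound $\E\tr W^{2k}$.
\end{proof}

The matrix $K$ approximates $G$ only entrywise. On a random set of indices, this is enough to account for all the large eigenvalues.

\begin{lemma}\label{dominate}
Fix $D\ge1$ and $0\preceq G,K\preceq kDI$ with $\|G-K\|_{\max}\le3k^{-4}$. Let $\Omega$ be a random set whose intersections with the groups are independent, and which contains each index with probability at most $2/k$. It is likely that
\begin{equation}\label{dom}
G_\Omega\preceq4K_\Omega+18DI.
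\end{equation}
\end{lemma}

\begin{proof}
Every function of the $N$ independent intersections has an orthogonal Efron--Stein expansion $f=\sum_{\Gamma\subseteq[N]}f_\Gamma$. Here $f_\Gamma$ depends only on the groups in $\Gamma$, and averages to zero over each of them. The degree of $f$ is the largest $|\Gamma|$ that occurs.

Let $I_\Omega$ be the coordinate projection onto $\Omega$. Take an $\mathbb R^M$-valued $f$ of degree at most $2k^2$ with $\E\|f\|^2=1$, and put $h=I_\Omega f$. Let $\bar h_j$ be the average of $h_j$ over the variable of the group containing $j$, and put $z=h-\bar h$. Then $\E\|z\|^2\le1$. Cauchy--Schwarz gives $\E\|\bar h\|^2\le2/k$, so both $\E\bar h^TG\bar h$ and $\E\bar h^TK\bar h$ are at most $2D$.

The component $z_\Gamma$ vanishes on indices outside the groups in $\Gamma$, and $z$ has degree at most $2k^2+1$. Thus $z_\Gamma$ has at most $k(2k^2+1)$ nonzero coordinates. By orthogonality,
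$$\E z^T(G-K)z=\sum_\Gamma\E z_\Gamma^T(G-K)z_\Gamma\le3k^{-4}\cdot k(2k^2+1)\le\tfrac12,$$
since $k\ge13$. Using $h=z+\bar h$ and then $z=h-\bar h$,
$$\E h^TGh\le2\E z^TKz+1+4D\le4\E h^TKh+13D.$$

Put $W=I_\Omega(G-4K)I_\Omega+4kDI\succeq0$ and $\lambda=(4k+13)D$. We have shown that $\E f^TWf\le\lambda\E\|f\|^2$ in degree at most $2k^2$. The entries of $W$ have degree at most 2, so this applies to $f=W^{k^2}e_j$. Sum over $j$ and put $p=2k^2+1$. With H\"older's inequality,
$$\E\tr W^p\le\lambda\E\tr W^{p-1}\le\lambda M^{1/p}(\E\tr W^p)^{1-1/p}.$$
Hence $\E\tr W^p\le M\lambda^p$. By Markov's inequality, except with probability $Me^{-k}$,
$$\|W\|\le e^{k/p}\lambda\le(1+1/k)\lambda\le(4k+18)D,$$
which gives \eqref{dom}.
\end{proof}

\begin{lemma}\label{flat}
Fix $X$, $\Omega$, $D\ge100$, and $K\succeq0$ with all $K_{jj}\le1$, such that \eqref{dom} holds. Over the probes $0,\dots,k^2-1$, it is likely that the output $J$ of Algorithm \ref{alg:flat} and $U=JX_\Omega$ satisfy
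$$\|J\|\le1,\qquad\min_jJ_{jj}\ge0.9,\qquad\|U\|^2\le18D,\qquad\Lambda(U)^2\le2\theta.$$
\end{lemma}

\begin{proof}
Put $G_t=J_tG_\Omega J_t^T$. From $G_\Omega\preceq18(K_\Omega+DI)$ and the definition of $J_0$,
$$G_0\preceq18DI,\qquad(I-J_0)G_\Omega(I-J_0)\preceq18K_\Omega,\qquad0\preceq I-J_0\preceq K_\Omega/D.$$
The second inequality shows that the rows of $J_0X_\Omega$ have length at most $1+\sqrt{18}$, so $(G_0)_{jj}<28$. The third gives $(J_0)_{jj}\ge0.99$.

We next record two consequences of the optimality of $H_t$. Write $h_{t,j}=\sum_i|(H_t)_{ij}|$. Multiply row $j$ and column $j$ of $H_t$ by $1+y$, which preserves positive semidefiniteness. At $y=0$, the derivatives of $\tr(F_tH_t)$ and $(H_t)_{jj}$ are $2(F_tH_t)_{jj}$ and $2(H_t)_{jj}$. The derivative of $h_{t,j}$ is at least $h_{t,j}$, and those of the other $h_{t,i}$ are nonnegative. The objective is stationary, so
\begin{equation}\label{opt1}
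(F_tH_t)_{jj}\ge\theta\big((H_t)_{jj}+h_{t,j}^2\big).
\end{equation}
Adding $yww^T$ to $H_t$, for a unit vector $w$ and $y\downarrow0$, gives
\begin{equation}\label{opt2}
w^TF_tw\le\theta+2\theta\|w\|_1\sum_jh_{t,j}|w_j|.
\end{equation}

We show by induction that $\|J_t\|\le1$ and $(G_t)_{jj}\le28+t/k^2$. Assume this for $t$. Probe $t$ is independent of $J_t$, so Lemma \ref{noise}(ii), applied to pairs of rows of $J_t$, makes
$$\|F_t-G_t\|_{\max}\le Ck^5/\sqrt{\bar L}\le1/k$$
likely. Now $\|G_t\|_{\max}\le29$, so \eqref{opt1} gives $\theta h_{t,j}^2\le30h_{t,j}$. Thus every $h_{t,j}\le1$, whence $0\preceq H_t\preceq I$ and $\|J_{t+1}\|\le1$. Using \eqref{opt1} again,
\begin{align*}
(G_{t+1})_{jj}-(G_t)_{jj}&=-2(G_tH_t)_{jj}+(H_tG_tH_t)_{jj}\\
&\le-2\theta\big((H_t)_{jj}+h_{t,j}^2\big)+2h_{t,j}/k+29h_{t,j}^2\\
&\le-\theta\big((H_t)_{jj}+h_{t,j}^2\big)+k^{-2}.
\end{align*}
This completes the induction. Summing over $t$ also gives, for every $j$,
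\begin{equation}\label{budget}
\sum_{t<k^2}\big((H_t)_{jj}+h_{t,j}^2\big)\le29/\theta.
\end{equation}

Each $I-H_t$ is a contraction, so $\|J\|\le1$ and $\|U\|^2\le\|G_0\|\le18D$.

For the diagonal, let $y_t=J_te_j$. Then $\|y_{t+1}\|^2\le\|y_t\|^2-y_t^TH_ty_t$, so $\sum_ty_t^TH_ty_t\le1$. By Cauchy--Schwarz and \eqref{budget}, the total change in the $(j,j)$ entry is at most
$$\sum_t|e_j^TH_ty_t|\le\Big(\sum_t(H_t)_{jj}\Big)^{1/2}\le\sqrt{29/\theta}<0.06.$$
Hence every $(J_t)_{jj}$, and so $J_{jj}$, is at least $0.9$.

Finally, let $w$ be a unit vector supported on a set $\Gamma$ with $|\Gamma|\le k$. Then $\|w\|_1\le\sqrt k$ and $w^TG_tw\le w^TF_tw+1$. By convexity, \eqref{opt2} and \eqref{budget},
\begin{align*}
\|U^Tw\|^2\le\frac1{k^2}\sum_tw^TG_tw
&\le1+\theta+2\theta\sqrt k\Big(\frac1{k^2}\sum_t\sum_{j\in\Gamma}h_{t,j}^2\Big)^{1/2}\\
&\le1+\theta+2\sqrt{29\theta}\le2\theta.\qedhere
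\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The numbers of complete and other records are Poisson with means $2N$ and $2(M-N)$. They suffice except with probability $2e^{-N/4}\le\delta/2$. Condition on these numbers. The rows of $X$ are then independent copies of $x$, and $\omega$ is independent of $X$ and of all thinnings.

Fix a dyadic $\tau$ with $\|\Sigma\|\le\tau\le1$, and note that $D=8N\tau\ge8C_0/\epsilon^2$. Steps 1 to 4 show that it is likely that
\begin{equation}\label{onetau}
\|\hat\Sigma_\tau-\Sigma\|\le\epsilon\tau/8.
\end{equation}

\emph{Step 1: the large sample.} The matrix $X^TX-M\Sigma$ is a sum of independent centered terms of norm at most 1, with variance parameter at most $M\tau=kD/8$. By the matrix Bernstein inequality \cite{tropp}, its norm exceeds $y$ with probability at most $2n\exp(-y^2/(kD/4+2y/3))$. So it is likely that
\begin{equation}\label{large}
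\|X^TX-M\Sigma\|\le k\sqrt D,\qquad\|X\|^2\le kD.
\end{equation}
Lemma \ref{noise}(ii) makes $\|\tilde G^{(*)}-G\|_{\max}\le Ck^2/\sqrt{\bar L}\le k^{-4}$ likely. Since $G$ is feasible in the program for $K$, we get $\|K-G\|_{\max}\le2k^{-4}$. Neither $K$ nor $G$ depends on $\omega$. Thus, for each fixed $\pi$, Lemma \ref{dominate} applies to $\Omega=S\cup S_\pi$, and then Lemma \ref{flat} applies.

\emph{Step 2: one ghost sample.} We claim that for each $\pi$ it is likely that
\begin{equation}\label{ghost}
\|R_\pi\|\le2,\quad\|R_\pi X\|\le C\sqrt D,\quad\|X^TR_\pi X\|\le C\sqrt D,\quad\|R_\pi X\|_{2,\infty}\le C.
\end{equation}
The matrix $V$ with entries $V_{ji}=J_{ij}^2$ has row and column sums at most 1 and diagonal at least $0.81$. So $I-V$ has absolute row and column sums below $1/2$. By the Neumann series, $V^{-1}$ exists and has absolute row and column sums at most 2. Thus $\zeta=V^{-1}s$ has $\|\zeta\|_\infty\le2$. Apart from zero rows, $R_\pi X=J^T\diag(\zeta)U$, and the first two bounds follow.

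Condition on $X$, the probes and $\Omega$, which fixes $J$ and $U$. If $\pi(g)=0$, then $s$ vanishes on group $g$. Otherwise $\Omega$ meets the group in a coset of $\{0,\pi(g)\}$, and $\omega_g$ is equally likely to be either element, independently over groups. Separating the first and second elements of these cosets writes $s=s'+s''$, where each of $s',s''$ consists of independent uniform signs and fixed zeros.

By Birkhoff's theorem for doubly substochastic matrices, $V^{-1}/2$ is a convex combination of signed partial permutation matrices. Hence $\zeta/4$ is a fixed convex combination of random vectors, each consisting of independent signs and fixed zeros. Jensen's inequality gives
\begin{equation}\label{convex}
\E\Phi(\zeta)\le\E\Phi(4\xi)\quad\text{for every convex }\Phi,
\end{equation}
where $\xi$ is a vector of independent signs. Since $X^TR_\pi X=\sum_i\zeta_iu_iu_i^T$, Lemmas \ref{signs} and \ref{flat} yield $\E\|X^TR_\pi X\|^{2k}\le n(C\sqrt D)^{2k}$. Markov's inequality gives the third bound.

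Row $j\in\Omega$ of $R_\pi X$ is $\sum_i\zeta_ia_i$, where $a_i=J_{ij}u_i$ and $\sum_iJ_{ij}^2\le1$. By \eqref{convex} we may replace $\zeta$ by $4\xi$ when bounding moments. At most $k$ indices have $J_{ij}^2>1/k$, and their part of $\sum_i\xi_ia_i$ has norm at most $\Lambda(U)$. On the remaining indices, the weights $kJ_{ij}^2$ lie in $[0,1]$ and sum to at most $k$. They are therefore a convex combination of indicators of sets of size at most $k$. Summing over these indices,
$$\Big\|\sum a_ia_i^T\Big\|\le\Lambda(U)^2/k,\qquad\sum\|a_i\|^2\le\Lambda(U)^2.$$
Comparison of signs with Gaussians, followed by Gaussian concentration, gives
$$\Big(\E\Big\|\sum\xi_ia_i\Big\|^{2k}\Big)^{1/2k}\le C\Big(\sum\|a_i\|^2\Big)^{1/2}+C\sqrt k\,\Big\|\sum a_ia_i^T\Big\|^{1/2}\le C.$$
Markov's inequality and a union bound over $j$ finish \eqref{ghost}. From now on we assume \eqref{ghost} for all $O(M^2)$ maps $\pi$.

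\emph{Step 3: averaging the ghosts.} Let $\Pi$ be the coordinate projection onto the complement of $S$. We claim that
\begin{gather}
\|X^TQX-X^TX\|\le Ck\sqrt D,\label{q1}\\
\|\Pi QX\|\le C\sqrt{kD},\qquad\|\Pi QX\|_{2,\infty}\le C,\label{q2}\\
\|\Pi Q\Pi\|\le3,\qquad\|\Pi Q\Pi\|_{2,\infty}\le2/\sqrt k.\label{q3}
\end{gather}
Bound \eqref{q1} is immediate from \eqref{ghost}. For the others, fix $\omega$ and let $\pi$ be uniform. An index outside $S$ lies in $\Omega$ with probability $1/k$. Two such indices both do so with probability at most $1/k^2$. A unit vector $a$ supported outside $S$ has $\E_\pi\|a_\Omega\|^2=1/k$, so
\begin{gather*}
\|a^TQX\|\le\|X\|+Ck\sqrt D\,\E_\pi\|a_\Omega\|\le C\sqrt{kD},\\
|a^TQa|\le1+2k\E_\pi\|a_\Omega\|^2=3.
\end{gather*}
For $j\notin S$, row $j$ of $R_\pi$ vanishes unless $j\in\Omega$, so row $j$ of $QX$ has length at most $1+k\cdot C/k$. Lastly $Q_{jj}=0$ by \eqref{diagonal}, and for $i\notin S\cup\{j\}$, Cauchy--Schwarz gives
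$$Q_{ij}^2\le k^2\Pr\nolimits_\pi[i,j\in\Omega]\;\E_\pi(R_\pi)_{ij}^2\le\E_\pi(R_\pi)_{ij}^2.$$
The sum over $i$ is at most $\E_\pi\|R_\pi e_j\|^2\le4/k$.

\emph{Step 4: using thinned rows.} Write $Y=X+\Pi Z$ and $Y'=X+\Pi Z'$, where $Z,Z'$ are the thinning noises of the data pair. Given $X$, they are independent of each other and of $Q$. Then
$$Y^TQY'-X^TQX=P_1^TZ'+Z^TP_2,\qquad P_1=\Pi QX,\quad P_2=P_1+\Pi Q\Pi Z'.$$
Apply Lemma \ref{noise}(i) with $\beta=1/k$, first to $\Pi Q\Pi$ and then to each of its rows. By \eqref{large} and \eqref{q3}, it is likely that
$$\|\Pi Q\Pi Z'\|\le C\sqrt k\,(3+2\sqrt D)\le C\sqrt{kD},\qquad\|\Pi Q\Pi Z'\|_{2,\infty}\le C.$$
So $P_2$ obeys the same bounds \eqref{q2} as $P_1$. Apply Lemma \ref{noise}(i) to $P_1$, and to $P_2$ conditionally on $Z'$. This gives $\|Y^TQY'-X^TQX\|\le Ck\sqrt D$. Adding \eqref{large} and \eqref{q1},
$$\|\hat\Sigma_\tau-\Sigma\|\le\frac{Ck\sqrt D}{Nk}=C\sqrt{\frac{8\tau}N}\le\frac{\epsilon\tau}8,$$
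because $N\tau\ge C_0/\epsilon^2$. This is \eqref{onetau}.

\emph{Step 5: the stopping rule.} There are at most $1+\log_2n$ dyadic $\tau$ in $[\|\Sigma\|,1]$, so it is likely that \eqref{onetau} holds for all of them. The loop starts in this range. If it does not stop at $\tau$, then $\|\Sigma\|\le\tau/4+\tau/8$, so $\tau/2$ is also in the range. It therefore stops at some $\tau$ in the range. There $\|\Sigma\|\ge\tau/4-\tau/8$, and \eqref{onetau} gives $\|\hat\Sigma_\tau-\Sigma\|\le\epsilon\|\Sigma\|$.
\end{proof}

The reducer solves polynomially many semidefinite programs of size polynomial in $M$, and inverse polynomial accuracy suffices. Lemma \ref{dominate} leaves a margin of $k^{-4}$ for $K$. For a nearly optimal $H_t$, small finite variations give \eqref{opt1} and \eqref{opt2} up to inverse polynomial errors, which the slack in the constants of Lemma \ref{flat} absorbs. The running time is thus polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.

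\section{Shuffle Size}

\begin{theorem}\label{shuffle}
If $A$ has at most $L$ nonzeros per row, the expected shuffle size of GhostMapper is
$$O\Big(\Big(\frac\rho{\epsilon^2}+\log\frac1\delta\Big)\Big(L+\log^{12}\frac n{\epsilon\delta}\Big)\Big).$$
\end{theorem}

\begin{proof}
A thinning at rate $\beta$ keeps at most $\beta(L+\bar L)\le2\beta\bar L$ entries in expectation. The expected size of a record is therefore at most
$$4\cdot\frac{2\bar L}k+2k^2\cdot\frac{2\bar L}{k^3}+\frac Lk\le\frac{13\bar L}k,$$
and its $O(k^2)$ separators cost less than this. The expected number of records is $2Nk$, for a total of $O(N\bar L)$.
\end{proof}

Each value needs only $O(\log(n/\epsilon))$ bits. Round the entries of $x$ towards zero to multiples of $\epsilon/(10n^2)$, and leave the division by $q_c$ to the reducer. This changes $\Sigma$ by at most $\epsilon\|\Sigma\|/5$. The proofs use only $\|x\|\le1$, so they still apply after $\epsilon$ and $\rho$ are adjusted by constant factors.

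We now turn to lower bounds. Say that a scheme \emph{samples by magnitude} if it selects a random set of positions in $A$, with a law depending only on the absolute values of the entries, and learns the signs only at those positions. DIMSUM, row sampling and our scheme are all of this kind.

\begin{theorem}\label{lower}
There is a constant $c>0$ with the following property. Let $n\ge1/c$, $4\le\rho\le n$, $\log^4n\le L\le n$ and $\epsilon\le c$. Consider an algorithm that achieves \eqref{goal} with probability at least $1/2$ for every $A$ with $n$ columns, at most $L$ nonzeros per row and stable rank at most $\rho$.

(a) If it samples by magnitude, then on some input it selects $\Omega(\rho L/\epsilon^2)$ positions in expectation.

(b) Suppose $L\le\epsilon^2n$, and the machine producing $B$ initially holds no part of $A$. Then on some input that machine receives $\Omega(\rho L\epsilon^{-2}\log(2\epsilon^2n/L))$ bits in expectation, whatever the number of rounds.
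\end{theorem}

\begin{proof}
Let $p=\lfloor\rho/4\rfloor$ and $l=\lfloor L/2\rfloor$. Both constructions have $p$ \emph{marker} columns, with $d$ rows for each marker. Such a row has a 1 in its marker column, and $l$ entries $\pm l^{-1/2}$ outside the marker columns. Then $\|A\|_F^2=2pd$ and $\|A\|^2\ge d$, so the stable rank is at most $\rho$. Below, $c_1$ is a small constant and $c$ is smaller still.

(a) Split the markers into $\lceil p/l\rceil$ classes of size at most $l$, and give each class $l$ columns of its own. This uses at most $2p+l\le n$ columns. For each marker $i$ and each column $j$ of its class, draw a uniform hidden sign $\Theta_{ij}$. The rows of marker $i$ have independent signs in column $j$, with mean $\gamma\Theta_{ij}$, where $\gamma\le1/2$. Then
$$\E[A^TA/d\mid\Theta]=V^TV+\Delta,\qquad V=(I_p,\ \gamma l^{-1/2}\Theta),$$
with $\Delta$ diagonal and $\|\Delta\|\le1$. Theorem \ref{bvh} gives $\|\Theta\|\le C\sqrt l$ with probability $0.95$. For large $d$, the matrix $A^TA/d$ is within $\epsilon$ of its conditional mean with probability $0.95$. So with probability at least $0.4$, the matrix $B/d$ is within $C_1\epsilon$ of that mean, for an absolute constant $C_1$. Take $\gamma=10C_1\epsilon$. A wrong sign in a marker row of $B/d$ costs squared error $\gamma^2/l$, so $B$ then reveals 99\% of the $pl$ hidden signs.

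All these matrices have the same magnitudes, so the selected set is independent of the signs. Suppose its expected size is at most $c_1pl/\gamma^2$. With probability $0.9$, at least half of the hidden signs are sampled at most $20c_1/\gamma^2$ times each. For such a sign, Pinsker's inequality puts the two possible laws of its samples within total variation distance $1/2$. Thus, independently with probability $1/2$, these samples can be drawn from a law that ignores the sign. With probability $1-o(1)$ this happens for at least $pl/5$ signs, and at least a third of those are guessed wrongly. The chance of recovering 99\% is at most $0.1+o(1)$, a contradiction.

(b) Let $d=\lfloor c_1/\epsilon^2\rfloor$ and $w=\lfloor n/(2dl)\rfloor\ge16\epsilon^2n/L$. Choose $dl$ disjoint blocks of $w$ non-marker columns, and assign $l$ blocks to each $t\in[d]$. The $t$th row of each marker has one entry in each of these blocks, with independent uniform position and sign. Theorem \ref{bvh} applies to the non-marker part of $A$ with $\sigma^2=\max(1,p/(wl))\le d$ and $v,b\le l^{-1/2}$. Since $L\ge\log^4n$, it gives $\|A\|^2\le Cd$ with probability $0.9$.

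With probability at least $0.4$, then, each marker row of $B$ is within $C\epsilon d\le\sqrt d/2$ of the same row of $A^TA$. That row has exactly one nonzero in each block. Guess its position by the entry of $B$ of largest magnitude in the block. A wrong guess costs squared error at least $1/(2l)$, so at least half of all $pdl$ positions are guessed correctly.

A fixed guess does this well with probability at most $2^{pdl}w^{-pdl/2}\le w^{-pdl/4}$. If the machine receives $s$ bits in expectation, it receives at most $10s$ bits with probability $0.9$. For fixed coins, these bits determine one of at most $2^{10s+1}$ guesses. Hence $0.3\le2^{10s+1}w^{-pdl/4}$, and $s=\Omega(pdl\log w)$.
\end{proof}

For $L\ge\log^{12}(n/\epsilon)$ and constant $\delta$, part (a) matches Theorem \ref{shuffle}. If also $L/\epsilon^2\le n^{1-\Omega(1)}$, then part (b) and Theorem \ref{shuffle} determine the communication complexity to be $\Theta(\rho L\log n/\epsilon^2)$ bits. In this range, interaction saves at most a constant factor.

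\section{Reducing Computation}

Part of the saving over row sampling is available without convex programs. In the \emph{lean} scheme we take $\bar L=\max(L,k^5)$, and a record holds only two thinnings, at rate $\beta=k^{-1/2}$. The reducer takes $M$ random records, forms the two thinned matrices $Y,Y'$, and outputs $B=\|A\|_F^2\,Y^TY'/M$.

\begin{theorem}
The lean scheme achieves \eqref{goal} with probability at least $1-\delta$, with expected shuffle size $O(N\bar L\sqrt k)$.
\end{theorem}

\begin{proof}
The shuffle size is $O(M\beta\bar L)$. Put $D=8N\|\Sigma\|$, so that \eqref{large} is likely. With $Y=X+Z$ and $Y'=X+Z'$, we have $Y^TY'-X^TX=X^TZ'+Z^TY'$. Lemma \ref{noise}(i), applied to $I$ and to each $e_j$, gives $\|Y'\|\le C\sqrt{kD/\beta}$ and $\|Y'\|_{2,\infty}\le C\beta^{-1/2}$. Applying it to $X$, and to $Y'$ conditionally on $Z'$, bounds both error terms by $C\beta^{-1}\sqrt{kD}=Ck\sqrt D$. As in Step 4, $\|Y^TY'/M-\Sigma\|\le\epsilon\|\Sigma\|$.
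\end{proof}

\section{Conclusions and Future Directions}

Once rows have polylogarithmic length, one round of uncoordinated sampling approximates $A^TA$ from $O(\rho L/\epsilon^2)$ entries. Up to a constant, this is the size of a sparsifier computed with full knowledge of $A$.

Two questions remain. We did not optimize the exponent 12, and the exact shuffle size for very short rows is open. It would also be useful to spread the work of the reducer over many keys, as DIMSUM does, while keeping the optimal shuffle size.

\end{document}
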